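# Contractive Stochastic Approximation under Limited Independence: Sharp Mean-Square Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much independence stochastic approximation (SA) needs. Let the mapping be a Euclidean contraction with factor $\lambda$, and let the noise be additive, centered, of variance at most $\sigma^2$, and only $r$-wise independent. For the usual stepsizes and $2\le r\le k$, we show that the worst-case mean-square error after $k$ steps is, up to absolute constants and a transient term,
$$\frac{\sigma^2}{(1-\lambda)^2k}\,\sqrt{\min\Big\{\frac kr,\ \frac1{1-\lambda}\Big\}}.$$
For every fixed $r$, the exponent of the effective horizon $1/(1-\lambda)$ is therefore $5/2$. This lies strictly between the exponent $2$ for martingale noise and the exponent $3$ given by existing noise-averaging arguments. No deterministic choice of stepsizes or averaging weights improves it. The upper bounds use a slowly averaged noise sequence, which works in any norm, and a Lyapunov function made of conditional variances. For the lower bounds, we build a nonlinear contraction that predicts future noise from past noise. We also show that a walk which alternates a nonexpansive map with pairwise independent steps can travel a root-mean-square distance of order $n^{3/4}$ in $n$ steps, and no farther.

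**Keywords:** stochastic approximation; limited independence; mean-square error; noise averaging; lower bounds

## 1. Introduction

Stochastic approximation (SA) computes the fixed point of a mapping from noisy evaluations, and underlies many algorithms in reinforcement learning and optimization. Its finite-time analysis usually assumes that each noise term has mean zero given the entire past. For a Euclidean contraction with factor $\lambda$, this assumption removes the cross term between the error and the noise. A short calculation then gives a mean-square error of order $\sigma^2/((1-\lambda)^2k)$; see the survey [7].

Chandak [5] recently gave a different analysis, valid in every norm and based on the noise averaging of Bravo and Cominetti [4]. It subtracts a running average of the noise from the iterates and controls the remainder path by path. For additive noise, that proof uses the martingale property only to make the noise terms orthogonal [5, Appendices A.2 and C.1]. It therefore applies to noise that is merely pairwise independent. In the Euclidean norm, however, it gives $\sigma^2/((1-\lambda)^3k)$, which exceeds the classical rate by a factor of $1/(1-\lambda)$.

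We ask whether this factor is a weakness of the proof or the real cost of the weaker assumption. More generally, what is the error of SA when any $r$ of the noise terms are independent? This is the standard model for samples generated from a short random seed.

For an affine mapping, $r=2$ is as good as full independence, because the iterate is an affine function of the noise. A nonlinear mapping can behave differently. After a while the iterate has recorded enough noise to identify the seed, and the mapping can then turn the error toward the noise that is about to arrive. The Lipschitz condition limits how well it can do so. We find this limit exactly, up to absolute constants.

### 1.1 Our Contributions

Write $\varepsilon=1-\lambda$.

- **The sharp rate for every $r$.** Take stepsizes $4/(\varepsilon(k+h))$ with $k\ge h\ge12/\varepsilon$, and start at the fixed point. Theorems 2 and 3 give the following worst-case errors over Euclidean contractions.

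  | Independence | Order of the mean-square error |
  |---|---|
  | $2\le r\le\varepsilon k$ | $\sigma^2/(\varepsilon^{5/2}k)$ |
  | $\varepsilon k\le r\le k$ | $\sigma^2/(\varepsilon^2\sqrt{rk})$ |
  | $r\ge k$ | $\sigma^2/(\varepsilon^2k)$ |

  Thus $\varepsilon k$-wise independence is no better than pairwise independence. Recovering the classical rate uniformly in $\varepsilon$ requires $r=\Omega(k)$.

- **Tuning and averaging do not help.** For fixed $r$, the exponent $5/2$ persists for every deterministic stepsize sequence. The error can be made to appear as a bias, so Polyak–Ruppert averaging does not remove it (Theorem 4).

- **Techniques.** The proofs use three devices.
  - *Slow noise averaging.* We average the noise at rate $\theta\beta_k$, where $\beta_k$ is the stepsize, and tune $\theta$ to the norm. This recovers the bound of [5] in every norm, up to a constant, and gains a factor $\sqrt\varepsilon$ in 2-smooth norms (Theorem 1).
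  - *Conditional variances.* If the iterate is correlated with the next noise term, then revealing that term reduces its variance. Pairwise independence limits the total reduction. This yields the dependence on $r$.
  - *Time reversal.* For noise generated by a random polynomial, the average of the future noise is an almost 1-Lipschitz function of the average of the past noise. We turn this function into a contraction.

### 1.2 Related Work

**Finite-time bounds for SA.** Chen et al. [8] treat contractions in arbitrary norms under martingale noise, using smooth envelopes. See [1, 7] for Markovian noise. Tamizholi et al. [17] prove nearly matching upper and lower bounds for Euclidean nonexpansive SA with martingale noise. All these works use the conditional law of the noise given the past, which limited independence does not control.

The closest results are [5] and the work of Chandak et al. [6], who apply noise averaging to heavy-tailed and long-range dependent noise. Both correspond to $\theta=1$. For gradient methods with dependent noise, summing the noise over windows of tuned length [12, 13] is similar in spirit to tuning $\theta$. We know of no earlier bound for contractive SA that improves with $r$, and of no lower bound separating limited from full independence in this setting.

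**Walks with limited independence.** Benjamini et al. [3] show that pairwise independent steps can change the long-run behavior of a random walk. Narayanan [15] proves that the largest mean-square maximum of such a walk on the line has order $n\log^2n$, whereas 4-wise independence gives order $n$. In our setting the loss is polynomial, and no fixed $r$ removes it.

**Tools for the lower bound.** We use the polynomial construction of $r$-wise independent variables [9], Kirszbraun's theorem [11], and the Johnson–Lindenstrauss lemma [10]. Prescribing an operator on finitely many points and then extending it is standard in performance estimation [16]. Our change of variables is a variant of Minty's [14]. That a nonsmooth mapping can turn fluctuations into bias is known from [18].

### 1.3 Outline and Notation

Section 2 states the results, Section 3 reduces them to five lemmas, and Section 4 lists open questions. The appendices contain the full proofs.

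We write $\|\cdot\|_c$ for an arbitrary norm on $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Problem Formulation and Results

From a deterministic point $x_0\in\mathbb R^d$, SA generates
$$x_{k+1}=x_k+\beta_k\big(f(x_k)-x_k+M_{k+1}\big).\tag{1}$$

**Assumption 1.** For some $\lambda=1-\varepsilon\in[0,1)$ and all $x,y$, we have $\|f(x)-f(y)\|_c\le\lambda\|x-y\|_c$. The fixed point of $f$ is denoted by $x^*$.

**Assumption 2.** For some integer $r\ge2$, any $r$ of the vectors $M_1,M_2,\dots$ are mutually independent. Also, $\mathbb E M_k=0$ and $\mathbb E\|M_k\|_c^2\le\sigma^2$ for all $k$.

**Assumption 3.** The stepsizes are $\beta_k=\beta/(k+h)$, with $\beta\ge4/\varepsilon$ and $h\ge3\beta$.

### 2.1 Upper Bounds

The first bound involves two constants of the norm. Let $\zeta$ be the ratio of the maximum to the minimum of $\|x\|_c^2$ on the Euclidean unit sphere. Let $K$ be the smallest number such that
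$$\|z+\xi\|_c^2+\|z-\xi\|_c^2\le\Big(2+\frac\varepsilon2\Big)\|z\|_c^2+2K\|\xi\|_c^2\qquad\text{for all }z,\xi.\tag{2}$$
Taking $z=0$ gives $K\ge1$. The triangle and Young inequalities give $K\le1+4/\varepsilon\le5/\varepsilon$. The Euclidean norm has $K=\zeta=1$, and the $\ell_p$ norm has $K\le p-1$ for $2\le p<\infty$ [2].

**Theorem 1.** *Under Assumptions 1–3, for all $k\ge0$,*
$$\mathbb E\|x_k-x^*\|_c^2\le2\Big(\frac h{k+h}\Big)^2\|x_0-x^*\|_c^2+52\,\zeta\,\frac{\sigma^2\beta_k}{\varepsilon}\sqrt{\frac K\varepsilon}.$$

Theorem 1 uses only pairwise independence. In the Euclidean norm we can also exploit larger $r$. Define
$$\Pi_k=\min\Big\{\frac1{\sqrt\varepsilon},\ 1+\frac1{\sqrt{r\varepsilon\beta_k}}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3 with the Euclidean norm, for all $k\ge0$,*
$$\mathbb E\|x_k-x^*\|^2\le2\Big(\frac h{k+h}\Big)^2\|x_0-x^*\|^2+52\,\frac{\sigma^2\beta_k}{\varepsilon}\,\Pi_k.$$

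Both theorems are proved in Appendix A. The error under independent noise has order $\sigma^2\beta_k/\varepsilon$, so $\Pi_k$ measures the loss due to limited independence.

**Remark 1 (The $\ell_\infty$ norm).** The constant $\zeta$ enters only through the inequality $\mathbb E\|\sum_i w_iM_i\|_c^2\le\zeta\sigma^2\sum_iw_i^2$ for deterministic weights. Suppose that $\|M_i\|_\infty\le\sigma$ almost surely, and let $p\le r$ be a positive even integer. The $p$-th moment of each coordinate of the sum is the same as for independent summands. Khintchine's inequality then allows $\zeta=(p-1)d^{2/p}$. For $d\ge2$, it follows that $2\lceil\log d\rceil$-wise independence suffices for the rate $O(\sigma^2\log d/(\varepsilon^3k))$, which [5, 8] obtain for martingale noise.

**Remark 2 (Multiplicative noise).** Suppose that the update uses $F(x_k,\omega_{k+1})$ in place of $f(x_k)+M_{k+1}$, where the samples $\omega_k$ are pairwise independent and $\mathbb EF(x^*,\omega_k)=x^*$. If every $F(\cdot,\omega)$ is a $\lambda$-contraction, as in synchronous Q-learning, then Theorem 1 holds with $M_k=F(x^*,\omega_k)-x^*$. Its proof uses only the relation (3) below, which remains valid.

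Contractivity of the mean alone is not enough. Let $F(x,\omega)=2\omega x$ on $\mathbb R$, and let $\omega_i$ be the product of independent fair signs over the positions of the ones in the binary expansion of $i$. These signs are pairwise independent. With probability at least $1/(2k)$ we have $\omega_1=\dots=\omega_k=1$, and then $|x_k|\ge|x_0|(k+h)/h$. So $\mathbb Ex_k^2\to\infty$ whenever $x_0\ne0$, however large $h$ is.

### 2.2 Lower Bounds

An *instance* consists of a dimension, a mapping, an initial point and a noise sequence that satisfy Assumptions 1 and 2 in the Euclidean norm, with $\|M_i\|\le\sigma$ on every sample path.

**Theorem 3.** *Fix $\varepsilon\in(0,1]$, $\sigma>0$, $r\ge2$, stepsizes satisfying Assumption 3, and $k\ge h$. There is an instance with $x_0=x^*$ and $d=O(r\varepsilon^{-1}\log k)$ such that*
$$\mathbb E\|x_k-x^*\|^2\ge2^{-12}\,\frac{\sigma^2\beta_k}{\varepsilon}\,\Pi_k.$$
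*If $\Pi_k>17$, then $\|x_k-x^*\|^2$ satisfies this lower bound on every sample path.*

The next result drops Assumption 3.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Fix $r\ge2$, $0<\varepsilon\le1/(128r)$, $\sigma,D>0$, $k\ge1$, and arbitrary stepsizes $\beta_0,\dots,\beta_{k-1}\in(0,1]$. There is an instance with $\|x_0-x^*\|=D$ such that every deterministic convex combination $\bar x$ of $x_0,\dots,x_k$ satisfies*
$$\|\mathbb E\bar x-x^*\|^2\ge c_0\min\Big\{D^2,\ \frac{\sigma^2}{\sqrt r\,\varepsilon^{5/2}k}\Big\}.$$

Both theorems are proved in Appendix B.

**Remark 3 (Meaning of sharpness).** As in [17], the hard instance depends on the horizon $k$ and on the stepsizes. The mapping is deterministic and does not change with time. The noise does not depend on the iterates, but it is not identically distributed. Theorem 2 is thus optimal among dimension-free bounds. We do not claim optimality in a fixed dimension, or optimality of Theorem 1 in other norms.

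### 2.3 Nonexpansive Walks

The same proofs give a statement that involves no stepsizes. It is proved in Appendix C.

**Corollary 5.** *Let $2\le r\le n$. Let $S(n,r)$ be the supremum of $\mathbb E\|x_n\|^2$ over all Euclidean walks*
$$x_0=0,\qquad x_{i+1}=T(x_i)+M_{i+1},$$
*in any dimension, where $T$ is 1-Lipschitz, $T(0)=0$, and the steps satisfy Assumption 2 with $\sigma=1$. Then*
$$2^{-11}\,\frac{n^{3/2}}{\sqrt r}\le S(n,r)\le41\,\frac{n^{3/2}}{\sqrt r}.$$

## 3. Proof Outline

We translate coordinates so that $x^*=0$.

### 3.1 Slow Noise Averaging

With $u_k=f(x_k)$, iteration (1) has the form
$$x_{k+1}=(1-\beta_k)x_k+\beta_k(u_k+M_{k+1}),\qquad\|u_k\|_c\le\lambda\|x_k\|_c.\tag{3}$$
For a parameter $\theta>0$, set
$$\xi_0=0,\qquad\xi_{k+1}=(1-\theta\beta_k)\xi_k+\beta_kM_{k+1},\qquad z_k=x_k-\xi_k.\tag{4}$$
The choice $\theta=1$ gives the averaged noise and auxiliary iterates of [4, 5].

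**Lemma 6.** *Let $\theta\ge\varepsilon$ and $\beta_k\le1/2$. Any sequences satisfying (3) and (4) obey*
$$\|z_{k+1}\|_c^2\le\Big(1-\frac{\varepsilon\beta_k}2\Big)\|z_k\|_c^2+\Big(2K+\frac{\theta^2}\varepsilon\Big)\beta_k\|\xi_k\|_c^2.$$

Since $\mathbb E\|\xi_k\|_c^2=O(\zeta\sigma^2\beta_k/\theta)$, the right choice is $\theta=\sqrt{K\varepsilon}$. This gives Theorem 1.

### 3.2 Conditional Variances

For a square-integrable random vector $Y$ and a $\sigma$-field $\mathcal G$, let
$$V(Y\mid\mathcal G)=\mathbb E\big\|Y-\mathbb E[Y\mid\mathcal G]\big\|^2.$$
This number is the minimum of $\mathbb E\|Y-Z\|^2$ over $\mathcal G$-measurable $Z$. We write $V(Y)$ when $\mathcal G$ is trivial. If $T$ is $q$-Lipschitz, the choice $Z=T(\mathbb E[Y\mid\mathcal G])$ shows that
$$V(T(Y)\mid\mathcal G)\le q^2\,V(Y\mid\mathcal G).\tag{5}$$

The following standard form of Bessel's inequality says that $N$ pairwise independent sources explain, on average, at most a fraction $1/N$ of a variance.

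**Lemma 7.** *If $\mathcal G^1,\dots,\mathcal G^N$ are pairwise independent, then $(N-1)V(Y)\le\sum_{\ell=1}^NV(Y\mid\mathcal G^\ell)$.*

We cut a stretch of time into $N$ blocks of at most $r/2$ steps. We then add to the mean-square error the average of the conditional variances given each block. A correlation between the iterate and the next noise term can raise the error, but it lowers the variance given the block containing that term. Balancing the two effects gives the main estimate.

**Lemma 8.** *Let $x_{i+1}=T_i(x_i)+\beta_iM_{i+1}$, where each $T_i$ is deterministic and $q_i$-Lipschitz with $T_i(0)=0$, and let Assumption 2 hold in the Euclidean norm. Put $W_i=\mathbb E\|x_i\|^2+V(x_i)$. If $N\ge2$ and $0\le n-m\le N\lfloor r/2\rfloor$, then*
$$W_n\le\frac N{N-1}\Big(W_m\prod_{i=m}^{n-1}q_i^2+4N\sigma^2\sum_{i=m}^{n-1}\beta_i^2\prod_{j=i+1}^{n-1}q_j^2\Big).$$

A stretch of $N$ blocks loses a fraction of about $1/N$ through the prefactor, and gains about $Nr\varepsilon\beta_k$ through contraction. These balance when $N$ has order $(r\varepsilon\beta_k)^{-1/2}$, which gives Theorem 2.

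### 3.3 The Hard Instance

Fix $n\ge1$, stepsizes $\beta_0,\dots,\beta_{n-1}\in(0,1]$, and a number $\mu>0$ with
$$128\,\varepsilon\max\big\{1,\ r\max_i\beta_i\big\}\le\mu^2\le1.\tag{6}$$
In this construction, set $\theta=16\varepsilon/\mu$ and $t_i=\theta\beta_i$. Then (6) gives
$$t_i\le\theta\le\mu/8,\qquad rt_i\le\mu/8.\tag{7}$$

Let $p$ be the smallest prime with $p\ge n+4/\mu$, and let $\mathcal P$ be the set of polynomials of degree less than $r$ over $\mathbb F_p$. Take mutually orthogonal Euclidean spaces $H_0,\dots,H_{n-1},H_*$, and choose the following vectors.

- In each $H_i$, take unit vectors $e_{i,v}$, $v\in\mathbb F_p$, forming a regular simplex. They sum to zero, and distinct ones have inner product $-1/(p-1)$. For $P\in\mathcal P$, write $e_i^P=e_{i,P(i)}$.
- In $H_*$, take an orthonormal family $\{\xi_0^P,\eta_n^P:P\in\mathcal P\}$.

With $a_i=\sqrt{2t_i-t_i^2}$ and $b_i=\sqrt{2t_i+t_i^2}$, define
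$$\xi_{i+1}^P=(1-t_i)\xi_i^P+a_ie_i^P,\qquad\eta_i^P=\frac{\eta_{i+1}^P+b_ie_i^P}{1+t_i}.\tag{8}$$
The vector $\xi_i^P$ averages the directions before time $i$, as in (4). The vector $\eta_i^P$ averages the directions from time $i$ onward. The next lemma shows that the past average determines the future average in an almost 1-Lipschitz way.

**Lemma 9.** *For all $P,Q\in\mathcal P$ and $0\le i,j\le n$:*

*(a) $\xi_i^P$ and $\eta_i^P$ are orthogonal unit vectors;*

*(b) $(1-\mu/2)\,\|\eta_i^P-\eta_j^Q\|^2\le\|\xi_i^P-\xi_j^Q\|^2$.*

This allows a single contraction to have all the sequences $\xi_i^P+(1-\mu)\eta_i^P$ as SA trajectories. The terms in $e_i^P$ almost cancel in the increments of these sequences, so very little noise is needed to sustain them.

**Lemma 10.** *Under (6), there are a dimension $d=O(\mu^{-2}r\log(n+1/\mu))$, a $(1-2\varepsilon)$-Lipschitz map $g:\mathbb R^d\to\mathbb R^d$ with $g(0)=0$, centered $r$-wise independent vectors $M_1,\dots,M_n$, and random vectors $X_0,\dots,X_n$ such that, on every sample path,*
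$$X_{i+1}=X_i+\beta_i\big(g(X_i)-X_i+M_{i+1}\big),\qquad1\le\|X_i\|^2\le2,\qquad\beta_i\|M_{i+1}\|^2\le64\,\varepsilon\mu.$$

The point $X_0$ depends on future noise, so it is not an admissible initial point. Contraction removes this difficulty. Let $x_i$ be the trajectory from $x_0=0$ with the same mapping and noise. Then $\|x_n-X_n\|\le\sqrt2\prod_{i<n}(1-2\varepsilon\beta_i)$, and so
$$\varepsilon\sum_{i<n}\beta_i\ge1\quad\Longrightarrow\quad\|x_n\|^2\ge\big(1-\sqrt2\,e^{-2}\big)^2\ge\frac12.\tag{9}$$
Rescaling gives Theorem 3. For Theorem 4, we switch off the noise at very small steps and add one coordinate that turns the error into a bias.

## 4. Conclusions and Further Questions

In the Euclidean norm, the noise-averaging bound of [5] exceeds the martingale rate by a factor $1/\varepsilon$. Under pairwise independence, exactly the square root of this factor is necessary. Under $r$-wise independence the necessary factor is $\Pi_k$.

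The tools apply more widely. Lemma 6 is deterministic, so it covers any noise whose slow averages can be bounded. Lemma 8 covers any additively perturbed Lipschitz recursion in a Hilbert space. We leave three questions open.

- **Fixed dimension.** How does the loss depend on $d$ when $d$ is much smaller than $r/\varepsilon$?
- **Gradient mappings.** Our instance works by rotating the error. Is the loss smaller for gradient steps of strongly convex functions?
- **Other norms.** For which norms is the factor $\sqrt{K/\varepsilon}$ in Theorem 1 sharp?

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 6

Write $u_k=\lambda w_k$ with $\|w_k\|_c\le\|z_k+\xi_k\|_c$. Subtracting (4) from (3) gives
$$\begin{aligned}z_{k+1}&=(1-\beta_k)z_k+\beta_ku_k+\beta_k(\theta-1)\xi_k\\&=(1-\beta_k-\lambda\beta_k)z_k+\lambda\beta_k(z_k-\xi_k)+\lambda\beta_kw_k+\varepsilon\beta_k\cdot\frac{\theta-\varepsilon}\varepsilon\,\xi_k.\end{aligned}$$
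The weights $1-\beta_k-\lambda\beta_k$, $\lambda\beta_k$, $\lambda\beta_k$ and $\varepsilon\beta_k$ are nonnegative and sum to one. By convexity of $\|\cdot\|_c^2$,
$$\|z_{k+1}\|_c^2\le(1-\beta_k-\lambda\beta_k)\|z_k\|_c^2+\lambda\beta_k\big(\|z_k-\xi_k\|_c^2+\|z_k+\xi_k\|_c^2\big)+\frac{\theta^2}\varepsilon\beta_k\|\xi_k\|_c^2.$$
Now apply (2). The coefficient of $\|z_k\|_c^2$ becomes $1-\varepsilon\beta_k+\lambda\varepsilon\beta_k/2\le1-\varepsilon\beta_k/2$. The coefficient of $\|\xi_k\|_c^2$ is at most $(2K+\theta^2/\varepsilon)\beta_k$. ∎

### A.2 Proof of Theorem 1

Take $\theta=\sqrt{K\varepsilon}$, which lies in $[\varepsilon,\sqrt5]$. The noise terms are orthogonal in $L^2$. Norm equivalence and Lemma 11 therefore give
$$\mathbb E\|\xi_k\|_c^2\le\zeta\sigma^2\sum_{i<k}\beta_i^2\prod_{j=i+1}^{k-1}(1-\theta\beta_j)^2\le\frac{2\zeta\sigma^2\beta_k}\theta.$$
We have $2K+\theta^2/\varepsilon=3K$. Iterating Lemma 6 and using Lemma 11 with $\alpha=\varepsilon/2$, we get
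$$\mathbb E\|z_k\|_c^2\le\Big(\frac h{k+h}\Big)^2\|x_0\|_c^2+3K\cdot\frac{2\zeta\sigma^2}\theta\cdot\frac{4\beta_k}\varepsilon.$$
The theorem follows from $\|x_k\|_c^2\le2\|z_k\|_c^2+2\|\xi_k\|_c^2$, since $K/\varepsilon\ge1$ and $K/\theta=\sqrt{K/\varepsilon}$. ∎

### A.3 Proof of Lemma 7

We may assume that $\mathbb EY=0$. The vectors $Y_\ell=\mathbb E[Y\mid\mathcal G^\ell]$ are centered and pairwise independent, hence orthogonal in $L^2$. They satisfy
$$\mathbb E\langle Y,Y_\ell\rangle=\mathbb E\|Y_\ell\|^2=V(Y)-V(Y\mid\mathcal G^\ell).$$
Therefore
$$0\le\mathbb E\Big\|Y-\sum_\ell Y_\ell\Big\|^2=V(Y)-\sum_\ell\big(V(Y)-V(Y\mid\mathcal G^\ell)\big),$$
which rearranges to the claim. ∎

### A.4 Proof of Lemma 8

Let $s=\lfloor r/2\rfloor$. Partition $\{m,\dots,n-1\}$ into possibly empty blocks $I_1,\dots,I_N$ of size at most $s$. For $m\le i\le n$, define
$$\mathcal G_i^\ell=\sigma(M_{j+1}:j\in I_\ell,\ j<i),\qquad L_i=\mathbb E\|x_i\|^2+\frac1N\sum_{\ell=1}^NV(x_i\mid\mathcal G_i^\ell).$$
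The fields $\mathcal G_m^\ell$ are trivial, so $L_m=W_m$. The fields $\mathcal G_n^\ell$ are pairwise independent because $2s\le r$. Lemma 7 thus gives $W_n\le\frac N{N-1}L_n$. It remains to prove that
$$L_{i+1}\le q_i^2L_i+4N\beta_i^2\sigma^2\qquad(m\le i<n).\tag{10}$$

Fix $i$, and write $y=T_i(x_i)$, $M=M_{i+1}$ and $\gamma=\mathbb E\langle y,M\rangle$. Expanding the square gives
$$\mathbb E\|x_{i+1}\|^2\le q_i^2\,\mathbb E\|x_i\|^2+2\beta_i\gamma+\beta_i^2\sigma^2.\tag{11}$$
Let $y^\ell=y-\mathbb E[y\mid\mathcal G_i^\ell]$. By (5), $\mathbb E\|y^\ell\|^2\le q_i^2V(x_i\mid\mathcal G_i^\ell)$. Since $s+1\le r$, the vector $M$ is independent of each $\mathcal G_i^\ell$. Hence $\mathbb E[M\mid\mathcal G_i^\ell]=0$ and $\mathbb E\langle y^\ell,M\rangle=\gamma$ for every $\ell$.

For the $N-1$ blocks with $i\notin I_\ell$, we have $\mathcal G_{i+1}^\ell=\mathcal G_i^\ell$, and so
$$V(x_{i+1}\mid\mathcal G_{i+1}^\ell)=\mathbb E\|y^\ell+\beta_iM\|^2\le q_i^2V(x_i\mid\mathcal G_i^\ell)+2\beta_i\gamma+\beta_i^2\sigma^2.\tag{12}$$
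For the block with $i\in I_\ell$, the vector $\mathbb E[y\mid\mathcal G_i^\ell]+(\beta_i+t)M$ is $\mathcal G_{i+1}^\ell$-measurable for every real $t$. Thus
$$V(x_{i+1}\mid\mathcal G_{i+1}^\ell)\le\mathbb E\|y^\ell-tM\|^2\le q_i^2V(x_i\mid\mathcal G_i^\ell)-2t\gamma+t^2\sigma^2.\tag{13}$$
Combining (11)–(13) gives
$$L_{i+1}\le q_i^2L_i+\frac{2N-1}N\big(2\beta_i\gamma+\beta_i^2\sigma^2\big)+\frac1N\big(t^2\sigma^2-2t\gamma\big).$$
Choose $t=(2N-1)\beta_i$. The unknown correlation $\gamma$ cancels, and the right side equals $q_i^2L_i+(4N-2)\beta_i^2\sigma^2$. This proves (10). ∎

### A.5 Proof of Theorem 2

Theorem 1 with $K=\zeta=1$ gives the first term in the minimum defining $\Pi_k$.

For the second term, let $T_i(x)=(1-\beta_i)x+\beta_if(x)$ and $q_i=1-\varepsilon\beta_i$. Fix $k$, and put
$$s=\lfloor r/2\rfloor,\qquad N=1+\big\lceil(s\varepsilon\beta_k)^{-1/2}\big\rceil.$$
Split $\{0,\dots,k-1\}$ into consecutive intervals of length $Ns$, except that the earliest may be shorter. The stepsizes decrease, so every full interval $E$ satisfies
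$$\prod_{i\in E}q_i\le e^{-Ns\varepsilon\beta_k}\le e^{-1/(N-1)}\le\frac{N-1}N.\tag{14}$$

Apply Lemma 8 to each interval in turn. Each resulting term receives a factor $N/(N-1)\le2$ from the interval in which it first appears. It receives one more such factor from each later interval. Later intervals are full, so by (14) each of these factors is absorbed when we replace $q_i^2$ by $q_i$ on that interval. Since $W_0=\|x_0\|^2$, we obtain
$$W_k\le2\|x_0\|^2\prod_{i<k}q_i+8N\sigma^2\sum_{i<k}\beta_i^2\prod_{j=i+1}^{k-1}q_j\le2\Big(\frac h{k+h}\Big)^2\|x_0\|^2+16N\frac{\sigma^2\beta_k}\varepsilon.$$
The last step is Lemma 11 with $\alpha=\varepsilon$. Finally, $s\ge r/3$ implies $N\le2\big(1+(r\varepsilon\beta_k)^{-1/2}\big)$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 9

By (8), $\xi_i^P$ is a nonnegative combination of $\xi_0^P$ and the vectors $e_l^P$ with $l<i$. Likewise, $\eta_i^P$ is a nonnegative combination of $\eta_n^P$ and the vectors $e_l^P$ with $l\ge i$. For fixed $P$, all these vectors are orthonormal. Part (a) follows by induction from the identities $(1-t_i)^2+a_i^2=1$ and $1+b_i^2=(1+t_i)^2$.

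For part (b), first let $P=Q$ and $i\le j$. Then
$$\langle\eta_i^P,\eta_j^P\rangle=\prod_{l=i}^{j-1}\frac1{1+t_l}\ge\prod_{l=i}^{j-1}(1-t_l)=\langle\xi_i^P,\xi_j^P\rangle.$$
Hence $\|\eta_i^P-\eta_j^P\|\le\|\xi_i^P-\xi_j^P\|$.

Now let $P\ne Q$. The components in $H_*$ contribute nothing to the inner products. We have $\langle e_l^P,e_l^Q\rangle=1$ at the fewer than $r$ indices where $P(l)=Q(l)$, and $\langle e_l^P,e_l^Q\rangle=-1/(p-1)$ at the others. The coefficient of $e_l^P$ in any $\xi_i^P$ lies in $[0,a_l]$, and $a_l^2\le2t_l$. So (7) gives
$$\langle\xi_i^P,\xi_j^Q\rangle\le2r\max_lt_l\le\mu/4.$$
The coefficients of each $\eta$ are nonnegative and their squares sum to one. By Cauchy–Schwarz,
$$\langle\eta_i^P,\eta_j^Q\rangle\ge-\frac1{p-1}\ge-\mu/4.$$
Therefore $\|\xi_i^P-\xi_j^Q\|^2\ge2(1-\mu/4)$ and $\|\eta_i^P-\eta_j^Q\|^2\le2(1+\mu/4)$. The claim follows from $(1-\mu/2)(1+\mu/4)\le1-\mu/4$. ∎

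### B.2 Proof of Lemma 10

We use two classical results.

- *Kirszbraun's theorem* [11]. A Lipschitz map from a subset of Euclidean $\mathbb R^d$ into Euclidean $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same Lipschitz constant.
- *The Johnson–Lindenstrauss lemma* [10]. Let $\mathcal S$ be a finite subset of a Euclidean space with $|\mathcal S|\ge2$, and let $\mu\in(0,1]$. There is a linear map $J$ into $\mathbb R^d$, with $d=O(\mu^{-2}\log|\mathcal S|)$, that multiplies every squared distance in $\mathcal S$ by a factor in $[1,(1-\mu/2)^{-1}]$.

**Reducing the dimension.** Let $\mathcal S$ consist of $0$ and all the vectors $e_i^P$, $\xi_i^P$, $\eta_i^P$ and $\xi_i^P+(1-\mu)\eta_i^P$. Then $|\mathcal S|\le1+4(n+1)p^r$, and $p=O(n+1/\mu)$ by Bertrand's postulate. This gives the stated dimension. Set
$$A_i^P=J\xi_i^P,\qquad B_i^P=(1-\mu)J\eta_i^P,\qquad X_i^P=A_i^P+B_i^P.$$
By Lemma 9(a), $\|\xi_i^P+(1-\mu)\eta_i^P\|^2=1+(1-\mu)^2\in[1,2-\mu]$. Hence $1\le\|X_i^P\|^2\le2$. Also, $\|Je_i^P\|^2\le2$.

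**The mapping.** Prescribe $g(0)=0$ and
$$g(X_i^P)=X_i^P-\theta(A_i^P-B_i^P).$$
Take any two pairs from the collection consisting of $(0,0)$ and all $(A_i^P,B_i^P)$, and let $(A,B)$ be their difference. The inequality of Lemma 9(b) also holds when one pair is zero, by part (a). Together with the distortion bound for $J$, it gives
$$\|B\|^2\le\frac{(1-\mu)^2}{(1-\mu/2)^2}\|A\|^2\le(1-\mu)\|A\|^2.$$
In particular, $\|A\pm B\|\le2\|A\|$. The two arguments of $g$ differ by $A+B$, and the prescribed values differ by $A+B-\theta(A-B)$. Using $\theta\le\mu/4$ and $\theta\mu=16\varepsilon$, we find
$$\begin{aligned}\|A+B-\theta(A-B)\|^2&=\|A+B\|^2-2\theta\big(\|A\|^2-\|B\|^2\big)+\theta^2\|A-B\|^2\\&\le\|A+B\|^2-(2\theta\mu-4\theta^2)\|A\|^2\\&\le\|A+B\|^2-\theta\mu\|A\|^2\\&\le(1-4\varepsilon)\|A+B\|^2.\end{aligned}$$
The prescription is therefore consistent and $(1-2\varepsilon)$-Lipschitz. Extend it to $\mathbb R^d$ by Kirszbraun's theorem. The resulting map $g$ is deterministic.

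**The noise.** Draw $P$ uniformly from $\mathcal P$, and set
$$X_i=X_i^P,\qquad M_{i+1}=\frac{b_i'}{\beta_i}\,Je_i^P,\qquad\text{where }b_i'=a_i-(1-\mu)b_i.$$
By Lagrange interpolation, the values of $P$ at any $r$ or fewer distinct points are independent and uniform. Each $M_{i+1}$ is a function of $P(i)$, and the vertices of each simplex sum to zero. So the noise is $r$-wise independent and centered.

The second recursion in (8) can be written as $\eta_{i+1}^P=(1+t_i)\eta_i^P-b_ie_i^P$. Hence
$$X_{i+1}-X_i=-t_i(A_i^P-B_i^P)+b_i'Je_i^P=\beta_i\big(g(X_i)-X_i+M_{i+1}\big).$$

It remains to bound the noise. Since $b_i\ge a_i\ge\sqrt{t_i}$ and $t_i\le\mu$,
$$b_i'\le\mu a_i\le\mu\sqrt{2t_i},\qquad b_i'\ge a_i-b_i=-\frac{2t_i^2}{a_i+b_i}\ge-t_i^{3/2}\ge-\mu\sqrt{t_i}.$$
Thus $\beta_i^2\|M_{i+1}\|^2\le4\mu^2t_i=64\,\varepsilon\mu\beta_i$. ∎

Below, *scaling by $R$* means replacing the mapping $f$ by $Rf(\cdot/R)$ and multiplying the initial point and the noise by $R$. This preserves the Lipschitz constant and multiplies every iterate by $R$.

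### B.3 Proof of Theorem 3

Let $\Lambda=(\varepsilon\max\{1,r\beta_k\})^{-1/2}$, so that $\Pi_k\le1+\Lambda$. For $m<k$, comparison with an integral gives
$$\varepsilon\sum_{i=m}^{k-1}\beta_i\ge4\log\frac{k+h}{m+h}=4\log\frac{\beta_m}{\beta_k}.\tag{15}$$
Since $k\ge h$, the left side exceeds $1$ when $m=0$.

**Case $\Lambda\ge16$.** Let $m$ be the largest index for which the left side of (15) is at least $1$. By maximality it is at most $1+\varepsilon\beta_m\le4/3$, so $\beta_m\le2\beta_k$. Hence (6) holds for the stepsizes $\beta_m,\dots,\beta_{k-1}$ with $\mu=16/\Lambda$.

Use the mapping of Lemma 10, with its noise on these steps and zero noise on all other steps. Start from $x_0=0$, so that $x_m=0$. By (9), $\|x_k\|^2\ge1/2$ on every sample path. The squared norm of the noise is at most $64\varepsilon\mu/\beta_k$. Scaling by $R$, with $R^2=\sigma^2\beta_k/(64\varepsilon\mu)$, gives an instance with
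$$\|x_k\|^2\ge\frac{R^2}2=2^{-11}\frac{\sigma^2\beta_k}\varepsilon\Lambda\ge2^{-12}\frac{\sigma^2\beta_k}\varepsilon\Pi_k.$$
The dimension bound follows from $\mu^{-2}\le1/\varepsilon\le k$.

**Case $\Lambda<16$.** Here $\Pi_k<17$. Take $d=1$, $f(x)=\lambda x$, $x_0=0$, and independent noise uniform on $\{-\sigma,\sigma\}$. With $q_i=1-\varepsilon\beta_i$, we have $\beta_i^2\ge\beta_k(1-q_i^2)/(2\varepsilon)$ for $i<k$. The resulting sum telescopes:
$$\mathbb Ex_k^2=\sigma^2\sum_{i<k}\beta_i^2\prod_{j=i+1}^{k-1}q_j^2\ge\frac{\sigma^2\beta_k}{2\varepsilon}\Big(1-\prod_{i<k}q_i^2\Big)\ge\frac{\sigma^2\beta_k}{4\varepsilon}\ge\frac{\sigma^2\beta_k}{68\,\varepsilon}\Pi_k.$$
This completes both cases. ∎

### B.4 Proof of Theorem 4

In Steps 1–3 we assume that $\beta_i\le1/r$ for all $i$ and that $\varepsilon\le1/128$, and we prove the bound without the factor $\sqrt r$. Step 4 reduces the theorem to this case.

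**Step 1: removing the noise at small steps.** Apply Lemma 10 with $n=k$ and $\mu=\sqrt{128\varepsilon}$. Call step $i$ small if $\beta_i<2^{-16}/(\varepsilon k)$. Let $M'_{i+1}$ equal $M_{i+1}$ at small steps and zero at the others, and let $M''_{i+1}=M_{i+1}-M'_{i+1}$. Each of these two sequences is centered and $r$-wise independent. Lemma 10 gives
$$\|M''_{i+1}\|^2\le2^{26}\varepsilon^{5/2}k,\qquad\Gamma:=\sum_{i<k}\beta_i^2\,\mathbb E\|M'_{i+1}\|^2\le2^{-10}\mu\le\frac{\sqrt\varepsilon}{64}.\tag{16}$$

Let $w_i$ be the SA trajectory with mapping $g$, noise $M''$ and $w_0=0$. The difference $\Delta_i=X_i-w_i$ satisfies (3) with noise $M'$ and $u_i=g(X_i)-g(w_i)$. Define $\xi_i$ and $z_i=\Delta_i-\xi_i$ as in (4), with noise $M'$ and $\theta=\sqrt\varepsilon$. By orthogonality,
$$\mathbb E\|\xi_{i+1}\|^2\le(1-\sqrt\varepsilon\beta_i)\,\mathbb E\|\xi_i\|^2+\beta_i^2\,\mathbb E\|M'_{i+1}\|^2.$$
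Summing over $i<j$ gives $\mathbb E\|\xi_j\|^2+\sqrt\varepsilon\sum_{i<j}\beta_i\mathbb E\|\xi_i\|^2\le\Gamma$.

Put $\tau_j=\varepsilon\sum_{i<j}\beta_i$. Lemma 6, with $K=1$ and $\|z_0\|^2\le2$, yields
$$\mathbb E\|z_j\|^2\le2e^{-\tau_j/2}+3\Gamma/\sqrt\varepsilon.$$
Consequently,
$$\mathbb E\|\Delta_j\|^2\le4e^{-\tau_j/2}+8\Gamma/\sqrt\varepsilon\le4e^{-\tau_j/2}+\frac18.$$
The right side is at most $1/4$ when $\tau_j\ge7$. Since $\|X_j\|\ge1$, we conclude that
$$\mathbb E\|w_j\|\ge\frac12\qquad\text{whenever }\tau_j\ge7.\tag{17}$$

**Step 2: creating a bias.** On $\mathbb R^d\times\mathbb R$, define
$$f(w,y)=\big(g(w),\ (1-2\varepsilon)y+\varepsilon\|w\|\big).$$
This is the sum of a $(1-2\varepsilon)$-Lipschitz map and an $\varepsilon$-Lipschitz map. It is therefore a $\lambda$-contraction, and it fixes $0$. Run SA with noise $(M''_{i+1},0)$ from $(0,y_0)$, where $y_0\ge1$. The iterates are $(w_j,y_j)$, with
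$$y_{j+1}=(1-2\varepsilon\beta_j)y_j+\varepsilon\beta_j\|w_j\|.$$

If $\tau_j\le8$, then $y_j\ge\prod_{i<j}(1-2\varepsilon\beta_i)\ge e^{-4\tau_j}\ge e^{-32}$. If $\tau_{j+1}>8$, then $\tau_j\ge7$, and (17) gives $\mathbb Ey_{j+1}\ge\min\{\mathbb Ey_j,1/4\}$. By induction, $\mathbb Ey_j\ge e^{-32}$ for all $0\le j\le k$. The last coordinate of $\mathbb E\bar x$ is therefore at least $e^{-32}$.

**Step 3: scaling.** Let $R^2=\min\{D^2,\ 2^{-26}\sigma^2/(\varepsilon^{5/2}k)\}$, choose $y_0=D/R$, and scale by $R$. By (16), the noise is now bounded by $\sigma$. The initial error is $D$, and $\|\mathbb E\bar x\|\ge e^{-32}R$.

**Step 4: general stepsizes.** Under the hypotheses of the theorem, apply Steps 1–3 with stepsizes $\beta_i/r$, with $r\varepsilon$ in place of $\varepsilon$, and with $r\sigma$ in place of $\sigma$. Call the resulting mapping and noise $\tilde f$ and $\tilde M$. Set
$$f(x)=(1-1/r)x+\tilde f(x)/r,\qquad M_i=\tilde M_i/r.$$
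Then $f$ is a $(1-\varepsilon)$-contraction and $\|M_i\|\le\sigma$. With stepsizes $\beta_i$, this instance produces the same iterates. The theorem follows because $(r\sigma)^2/(r\varepsilon)^{5/2}=\sigma^2/(\sqrt r\,\varepsilon^{5/2})$. ∎

## Appendix C. Proof of Corollary 5

For the upper bound, let $s=\lfloor r/2\rfloor$ and $N=1+\lceil\sqrt{n/s}\,\rceil$. The $n$ steps split into at most $N-1$ intervals of length at most $Ns$. Applying Lemma 8 to each interval with $q_i=\beta_i=1$ gives
$$\mathbb E\|x_n\|^2\le\Big(\frac N{N-1}\Big)^{N-1}4Nn\le4e(2+\sqrt3)\,n\sqrt{n/r}\le41\,\frac{n^{3/2}}{\sqrt r}.$$

For the lower bound, the simple random walk suffices when $n<128r$. Otherwise, apply Lemma 10 with $\beta_i=1$, $\varepsilon=1/n$ and $\mu=\sqrt{128r/n}$, and take $T=g$. By (9), $\|x_n\|^2\ge1/2$, while $\|M_i\|^2\le64\mu/n$. Scaling by $R$ with $R^2=n/(64\mu)$ makes the steps have norm at most one and gives
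$$\|x_n\|^2\ge\frac n{128\mu}\ge2^{-11}\frac{n^{3/2}}{\sqrt r}.$$
This proves the corollary. ∎

## Appendix D. Auxiliary Lemma

The following estimates are standard; compare [5, Appendix D].

**Lemma 11.** *Under Assumption 3, for every $\alpha\in[\varepsilon/2,3]$ and $k\ge0$,*
$$\prod_{i<k}(1-\alpha\beta_i)\le\Big(\frac h{k+h}\Big)^2,\qquad\sum_{i<k}\beta_i^2\prod_{j=i+1}^{k-1}(1-\alpha\beta_j)\le\frac{2\beta_k}\alpha.$$

*Proof.* We have $\alpha\beta\ge2$ and $\alpha\beta_i\le1$. The first estimate follows from $1-x\le e^{-x}$ and $\sum_{i<k}1/(i+h)\ge\log((k+h)/h)$.

The second estimate holds at $k=0$. If it holds at $k$, then the sum at $k+1$ is at most
$$(1-\alpha\beta_k)\frac{2\beta_k}\alpha+\beta_k^2=\frac{2\beta_k}\alpha\Big(1-\frac{\alpha\beta_k}2\Big)\le\frac{2\beta_k}\alpha\Big(1-\frac1{k+h}\Big)\le\frac{2\beta_{k+1}}\alpha,$$
which completes the induction. ∎

## References

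[1] S. Agrawal, S. T. Maguluri, M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

[2] K. Ball, E. A. Carlen, E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 1994.

[3] I. Benjamini, G. Kozma, D. Romik. Random walks with $k$-wise independent increments. *Electronic Communications in Probability* 11, 2006.

[4] M. Bravo, R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM Journal on Control and Optimization* 62, 2024.

[5] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

[6] S. Chandak, A. K. Yadav, A. Özgür, N. Bambos. Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis. arXiv:2603.19648, 2026.

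[7] Z. Chen, S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309, 2026.

[8] Z. Chen, S. T. Maguluri, S. Shakkottai, K. Shanmugam. Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874, 2020.

[9] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1974.

[10] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.

[11] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22, 1934.

[12] A. Koloskova, R. McKenna, Z. Charles, K. Rush, H. B. McMahan. Gradient descent with linearly correlated noise: theory and applications to differential privacy. *NeurIPS*, 2023.

[13] Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.

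[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29, 1962.

[15] S. Narayanan. 3-wise independent random walks can be slightly unbounded. arXiv:1807.04910, 2018.

[16] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization* 30, 2020.

[17] R. Tamizholi, S. Chandak, R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

[18] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
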